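# Sharp Limits of Complete-Linkage Homogeneity Pursuit with One Active Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Jin and Han (2026) estimate latent groups in a sparse panel by fitting each individual separately, clustering the fits by complete linkage, and choosing the number of groups by a modified BIC. We study how far their guarantees can be improved when the designs are orthogonal and one covariate is active. Let $R$ be the size of the largest error among the individual fits. Their argument requires groups $4R$ apart. We show that $(3+\varepsilon)R$ suffices for Gaussian errors, and for uniform errors with time-dummy designs. In the uniform case, and for Gaussian fits rounded to a grid with random tie-breaking, the constant 3 is optimal. In these two cases, the probability of recovering two groups stays bounded away from both 0 and 1 at every separation strictly between $2R$ and $3R$. With Gaussian errors, $N$ individuals and a panel length at most polynomial in $N$, the modified BIC selects the largest candidate number of groups, which contradicts their consistency theorem. Every penalty below $N^{3/4-\varepsilon}$ overestimates, and the exponent is optimal for rounded fits.

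## 1 Introduction

Grouping the individuals of a panel improves estimation only if the groups are found correctly. A cheap way to find them is to cluster coefficients fitted to one individual at a time. The usual analysis asks that every distance within a group be smaller than every distance between groups. If the fits have errors of size $R$, this requires a separation of $4R$, although the groups stop overlapping at $2R$. Between these values the outcome depends on the whole merging process.

Hierarchical clustering has been studied from several directions. Hartigan (1985) judged complete linkage to fail at finding high-density regions. Ackermann et al. (2014) and Großwendt and Röglin (2017) bounded its worst-case approximation ratio for the largest cluster diameter. Little, Xie and Sun (2019) obtained exact recovery by comparing distances within and between groups. Chen and Yang (2021) and Ndaoud (2022) found the optimal recovery threshold for Gaussian mixtures, using other algorithms. Hartigan (1978) derived the asymptotics of the best least-squares split of a sample. None of these results locates the splits made by complete linkage.

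Zhu, Jin and Han (2026), hereafter ZJH, combine complete linkage with the SCAD estimator of Fan and Li (2001). Their Proposition 2 gives exact recovery under the factor-4 condition. Their Theorem 3 states that a modified BIC finds the number of groups.

In this paper, we replace the factor 4 by 3 for one active covariate, prove matching lower bounds for uniform and rounded Gaussian fits, and give a counterexample to Theorem 3 of ZJH. The lower bounds rest on a result about complete linkage itself. Its last split of a uniform sample falls in any prescribed part of the middle half, with probability bounded away from zero. The difficulty is that this probability must not decay with the sample size, so the positions of the points cannot simply be prescribed.

Section 2 gives the models and Section 3 the procedure. Section 4 states the results, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

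## 2 Models

For $i=1,\dots,N$, let
$$Y_i=X_i\beta_i+\epsilon_i\in\mathbb R^T,\qquad X_i^\top X_i=TI_p,\qquad \beta_i=(\mu_k,0,\dots,0)^\top\ \text{ for } i\in G_k .$$
The groups $G_1,\dots,G_{K_0}$ form the true partition, and $d=\min_{k\ne l}|\mu_k-\mu_l|$. The errors are i.i.d. with mean zero and variance $\sigma^2$. We consider three cases.

- **Gaussian.** The errors are normal.
- **Rounded Gaussian.** The errors are normal, and before clustering the fits are rounded to multiples of $\zeta\sigma/\sqrt T$. Here $\zeta\le1$ and $\log(1/\zeta)=o(\log N)$, so the grid may be much finer than a standard error.
- **Uniform.** The errors are uniform, and $X_i$ consists of the first $p$ columns of $\sqrt T I_T$.

## 3 Estimation Procedure

For a set $A$ of individuals, the SCAD estimator minimizes
$$\frac1{2|A|T}\sum_{i\in A}\|Y_i-X_i\beta\|_2^2+\sum_jp_{\lambda_A}(|\beta_j|).$$
Complete linkage in the $\ell_\infty$-distance is applied to the $N$ individual estimators, with ties broken uniformly at random. Stopping at $K$ clusters gives a partition $\hat\Delta_K$. Each cluster is refitted, and $\hat K$ minimizes
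$$\log\frac{\mathrm{RSS}}{NT}+\frac{w_N}{NT}\times(\text{total number of nonzero cluster coefficients})\tag{1}$$
over $K_{\min}\le K\le K_{\max}$. ZJH use $w_N=\log\log(NT+p)\log(NT)$. Their basic method then merges the selected clusters further if this lowers (1).

## 4 Asymptotic Properties

### 4.1 Notation

Put $R=\sigma\sqrt{2\log N/T}$ in the two Gaussian cases and $R=\sigma\sqrt{3/T}$ in the uniform case. The *height* of a merge is the diameter of the cluster it creates. The partition at height $t$ is the one left after all merges of height at most $t$. The *last split* is the location at which the final two clusters meet. We write "w.h.p." for "with probability tending to 1".

### 4.2 Assumptions

**Assumption 1.** $N,T\to\infty$ and $\log N=o(T)$. The numbers $\sigma$, $K_0\ge2$ and $K_{\min}\le K_0<K_{\max}$ are fixed. Each $|G_k|/N$ is bounded away from zero, and the $\mu_k$ lie in a fixed compact subset of $(0,\infty)$.

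**Assumption 2.** The tuning parameters are deterministic, $\max_A\lambda_A\to0$, and $\lambda_A^2|A|T\ge4\sigma^2\log(Np)$.

### 4.3 Main Results

**Theorem 1.** *Apply complete linkage to $L$ independent uniform points in $(0,L)$, or to $\{\frac12,\frac32,\dots,L-\frac12\}$ with random tie-breaking. Let $S_L$ be the last split divided by $L$. Fix $\varepsilon>0$ and let $L\to\infty$.*

*(a) W.h.p., $\frac14-\varepsilon\le S_L\le\frac34+\varepsilon$.*

*(b) For every nonempty open interval $I\subset(\frac14,\frac34)$, $\liminf P(S_L\in I)>0$.*

*(c) With probability bounded away from zero, the rightmost cluster at every height $t\le L$ has diameter at least $t/2-\varepsilon L$.*

*Parts (b) and (c) remain true if the set is altered arbitrarily within $o(L)$ of its ends.*

Theorem 1 shows that the possible last splits fill exactly the middle half. Splits near the quarter points produce both constants below.

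**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $d/R\to\theta\in[0,\infty]$. Let $\Pi_N$ be the probability that $\hat\Delta_{K_0}$ is the true partition.*

*(a) In all three cases, $\Pi_N\to1$ if $\theta>3$, and $\Pi_N\to0$ if $\theta<2$.*

*(b) In the rounded Gaussian and uniform cases, let $2<\theta<3$. Then $\limsup\Pi_N<1$. If $K_0=2$, then also $\liminf\Pi_N>0$.*

Gaps within groups are $o(R)$, so single linkage succeeds whenever $\theta>2$. For rounded Gaussian fits, complete linkage therefore becomes consistent at $T=18\sigma^2d^{-2}\log N$. The factor-4 argument gives the constant 32, and single linkage attains 8.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, in the Gaussian or rounded Gaussian case, with $d$ bounded away from zero.*

*(a) If $0\le w_N\le N^{3/4-\varepsilon}$ for some $\varepsilon>0$, then $\hat K>K_0$ w.h.p. If $0\le w_N\le N^{o(1)}$, then w.h.p. $\hat K=K_{\max}$ and no further merging lowers (1).*

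*(b) In the rounded case, let $K_{\max}=K_0+1$ and $w_N=N^v$ with $\frac34<v<1$. Then $P(\hat K=K_0)$ is eventually bounded away from 0 and 1.*

*(c) If $w_N\ge2N$ and $w_N=o(NT)$, then $\hat K=K_0$ w.h.p.*

Part (a) contradicts Theorem 3 of ZJH. Take unrounded Gaussian fits, fixed $\mu_k$, $N=T$, $p=\lfloor\sqrt N\rfloor$ and $\lambda_A=(|A|T)^{-1/3}$. In their notation, their Assumptions 1 and 2 hold with $a_1=c_3=1/4$, $c_1=3/4$, $l=2$ and $c$ large. Their Assumption 3 holds because the lower tuning level tends to zero, so SCAD is flat near the nonzero coefficients. Yet their penalty is $N^{o(1)}$. The tuning level $\sigma\sqrt{c\log p/(|A|T)}$ of their Theorem 1 also satisfies our Assumption 2 and gives the same conclusion.

## 5 Conclusion

For uniform and rounded Gaussian fits with one active covariate, the separation constant of complete linkage is exactly 3. For Gaussian fits, rounded or not, the penalty in (1) must grow as a power of $N$. We have not proved that 3 is necessary for unrounded Gaussian fits, or that it suffices with several active covariates. We have also not analysed the optional local search of ZJH, which may repair clustering errors.

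## Supplementary Material

Section A.1 collects deterministic facts. Section A.2 shows that the clusters at height $h$ typically depend only on points within distance $O(h)$. Section A.3 uses this to produce nearly periodic clusters, and Section A.4 steers them to a prescribed split. The use of monotone chains to control greedy matching is familiar from Daley and Last (2005); see also Bateni et al. (2024) for linkage on paths. The copying step in Section A.3 is the box argument of Erdős (1964). Alon and Feldheim (2014) obtain constant runs of local functions in a related spirit.

### A.1 Complete linkage on the line

Equal points merge first, so we assume the points are distinct. Clusters are then runs of consecutive points. A *cut* is a gap between consecutive points, and its position is its left endpoint. It is *alive* until its two sides are joined. Its *cost* is the diameter of the union of the two adjacent clusters. The *width* of a cluster is the distance between the cuts bounding it.

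Give each pair of points a distinct priority. The *key* of a cut is its cost, with ties resolved by the priority of the two endpoints of that union. The algorithm removes the cut with the smallest key. A removal strictly raises the neighbouring costs. Hence heights never decrease, and i.i.d. priorities reproduce uniform tie-breaking. We often use the following observation.

**Isolation.** While a cut is alive, each side evolves as it would alone.

**Lemma 1.** *If clusters $A$ and $B$ merge at height $H$ across a gap $\gamma$, then*
$$H\le4\{\min(\operatorname{diam}A,\operatorname{diam}B)+\gamma\}.$$
*In particular, both diameters are at most $3H/4$.*

*Proof.* The claim is clear for two singletons. Otherwise, suppose that $B$ is formed later and lies on the right, so that $a=\operatorname{diam}A$ is the minimum. Let $B$ have children $B_1<B_2$, separated by a gap $\gamma_2$, and put $b_2=\operatorname{diam}B_2$. Their merge was preferred to that of $A$ and $B_1$, so $\gamma_2+b_2\le a+\gamma$.

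This suffices if $B_1$ is a singleton. Otherwise let its children have diameters $c_1,c_2$ and gap $\gamma_1$. When they merged, their neighbours were subsets of $A$ and $B_2$. Hence $\gamma_1+c_2\le a+\gamma$ and $c_1\le\gamma_2+b_2$. Therefore
$$H=(a+\gamma)+c_1+(\gamma_1+c_2)+(\gamma_2+b_2)\le4(a+\gamma).\qquad\square$$

At height $h$ all costs exceed $h$, so an interval of length $h$ contains at most two alive cuts. If the gaps are at most $g$, consecutive alive cuts $c_j$ satisfy
$$h/4-g\le c_{j+1}-c_j\le h+g,\qquad 0\le c_{j+1}-c_{j-1}-\operatorname{cost}(c_j)\le g.\tag{2}$$

### A.2 The range of dependence

Let $\omega$ be either a rate-one Poisson process or $\mathbb Z+\frac12$. Each point carries independent uniform priorities for the pairs it forms with its successors. The contents of the cells $[x,x+1)$, $x\in\mathbb Z$, are then i.i.d. *letters*. The law of the points and pair priorities is invariant under reflection.

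An interval $W$ *fixes* a cut at height $h$ if the cut lies in $W$ and is alive at height $h$ in every finite configuration that agrees with $\omega$ on $W$. These cuts form the *core* of $W$. By isolation, they are consecutive alive cuts in every such configuration. Call $W$ an *$h$-shield* if its core is nonempty.

Let $D(h)$ be the least integer $\ell$ such that $[0,\ell)$ is an $h$-shield with probability at least $\frac12$. By independence,
$$P\{\text{an interval of length }(n+1)D(h)\text{ is not an }h\text{-shield}\}\le2^{-n}.\tag{3}$$

**Marked cells.** Given $1\le t\le h$ with $h$ large, mark cell $x$ if it contains the position of a cut that $(x-h/20,x+h/20)$ fixes at height $t$. Such cuts have density at most $2/t$, so a cell is marked with probability at most $2/t$. Cells at least $h/10$ apart are marked independently. If every interval of length $h/50$ within distance $h$ of $W$ is a $t$-shield, isolation shows that every cut fixed by $W$ at a height at least $t$ lies in a marked cell.

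A *round* is a range of heights $(H,H']$ with $H'\le4H/3$. Let $c_0<\dots<c_n$ be the core at height $H$, so the keys of $c_1,\dots,c_{n-1}$ are determined by $W$. A *rising run* is a string of consecutive cuts among these, with costs at most $H'$ and increasing keys. A *falling run* has decreasing keys.

**Lemma 2.** *A cut is removed in a round if and only if its cost at height $H$ is at most $H'$ and no neighbour with a smaller key is removed. If the fate of $c_j$, $0<j<n$, depends on the outside of $W$, then $c_1,\dots,c_j$ is a rising run or $c_j,\dots,c_{n-1}$ is a falling run.*

*Proof.* By Lemma 1, a cluster formed in the round cannot merge again in it. This gives the first claim. Suppose that the fate of $c_j$ differs in two configurations. Its cost is then at most $H'$. Unless $j\in\{1,n-1\}$, the fate of a neighbour with a smaller key also differs. Iterating gives the second claim. $\square$

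Put $q=2^{1/3}$ and $M=2^{16}$. Given $0<g\le H/20$, call a run for the round $(H,qH]$ *steep* if its consecutive costs differ by at least $g$ and the gaps at its cuts are at most $g$.

**Lemma 3.** *Suppose that the core at height $H$ contains a steep falling run and, further right, a steep rising run, each with $12M$ cuts. Then $W$ is an $MH$-shield.*

*Proof.* We show that for $r\le16$, the core at height $H_r=2^rH$ contains two such monotone strings. Each has at least $12M2^{-r}-10$ cuts, with cost differences at least $g$ and costs in $(H_r,\,2^r(qH+g)-g]$.

These costs are below $4H_r/3$, so we apply Lemma 2 to the round $(H_r,4H_r/3]$. Let the falling string have $m$ cuts. Its first descent blocks rising runs from the left, and the other string blocks falling runs to the right. The fates of its last $m-1$ cuts are therefore determined, and they alternate. At least $(m-2)/2$ of them survive.

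Between consecutive survivors lies one cluster, whose diameter is an old cost. These diameters decrease by at least $2g$ at each step. A new cost is the sum of two such diameters and one gap. The new costs thus decrease by at least $3g$ at each step and lie in the stated range for $r+1$.

Hence all survivors except the two end ones are alive at height $H_{r+1}$. All except two at each end keep their costs. This leaves at least $m/2-5$ cuts. The rising string is symmetric. $\square$

**Proposition 1.** *There is a constant $\rho$ such that $D(h)\le\rho h$ for all $h\ge1$.*

*Proof. Step 1: a polynomial bound.* With probability at least $1/16$, an interval of length $4D(H)$ has four core cuts, and so determines two adjacent keys. By reflection, it shows a descent with probability at least $1/32$, and likewise an ascent. An interval of length $8D(H)$ thus shows a local minimum of the keys with probability at least $2^{-10}$.

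In the round $(H,qH]$, this cut survives if its cost exceeds $qH$, and otherwise its neighbours survive. So $D(qH)\le2^{13}D(H)$. A gap longer than $\frac12$ is alive at height $\frac12$, so $D(\frac12)<\infty$. Consequently $D(h)\le C_0h^{39}$ for $h\ge1$.

Take $\rho$ large, so that the proposition holds for heights up to $M$. We assume it for heights up to $h$ and prove it for $Mh$. We may suppose that $\rho Mh<C_0(Mh)^{39}$. Then $h$ is large and $\rho=O(h^{38})$. Set
$$\ell=\lceil\rho h\rceil,\qquad W=[0,5\ell),\qquad g=\log^2h,\qquad m=\lfloor\rho/(200M)\rfloor,$$
and divide $(h,Mh]$ into 48 rounds of ratio $q$. The constants below do not depend on $\rho$.

*Step 2: with probability $1-o(1)$ as $h\to\infty$, every run of $m$ cuts in these rounds contains a steep run of $12M$ cuts.* Let $t=\max\{h/(\rho\log^3h),h^{1/40}\}$. The induction hypothesis and Step 1 give $D(t)\le h/\log^3h$. With probability $1-o(1)$, all gaps within distance $h$ of $W$ are at most $g$, and by (3) all intervals of length $h/50$ there are $t$-shields. Core cuts then lie in marked cells at least $h/10$ apart.

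Put $b=5000$ and $n=12Mb$. The costs of a run are monotone and lie in $(h,Mh]$. So a run of $m$ cuts contains $n$ consecutive cuts whose costs vary by $O(h/\rho)=O(t\log^3h)$. If these contain no steep run of $12M$ cuts, at least $b$ consecutive cost differences are below $g$.

Let $x_0,\dots,x_{n+1}$ be the cells of these cuts and their two outer neighbours. By (2), the $j$th cost difference is
$$x_{j+2}-x_{j+1}-x_j+x_{j-1}+O(g).$$
Given $x_0,x_1,x_2$, each further cell has $O(t\log^3h)$ possible values, and $b$ of them have only $O(g)$. The probability that some such sequence is marked is at most
$$2^n(5\ell)^3(C\log^3h)^n(Cg/t)^b\le h^{117-125+o(1)}.$$

*Step 3: the induction.* With probability at least $1/8$, the event of Step 2 holds and the first and last fifths of $W$ are $h$-shields. The core then spans at least $3\ell$.

Suppose that no round has a steep run of $12M$ cuts. Then none has a run of $m$ cuts. By Lemma 2, each end of the core retreats by at most $(m+1)(Mh+g)$ per round, and by at most $\ell$ in total. So $W$ is an $Mh$-shield.

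There are thus two possibilities. In the first, $W$ is an $Mh$-shield with probability at least $1/16$. In the second, some fixed round has a steep run of $12M$ cuts with probability at least $1/768$. By reflection, each direction then has probability at least $1/1536$.

Take 6144 consecutive translates of $W$. In the first case, one of them is an $Mh$-shield with probability above $\frac12$. In the second, with probability at least $(1-e^{-2})^2>\frac12$, the first half contains a steep falling run and the second half a steep rising run, so Lemma 3 applies. In either case, $D(Mh)\le30720\,\ell\le\rho Mh$. $\square$

### A.3 Nearly periodic clusters

**Proposition 2.** *There is a constant $C_1$ with the following property. For every $m$, every ordering $\prec$ of $\{1,\dots,m\}$ and every $\eta>0$, there is $c>0$ such that, for all large integers $Q$, the following event has probability at least $c$.*

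*At some height, $[0,(2+\eta)(m+C_1)Q)$ fixes $2m$ consecutive clusters, with gaps at most $\log^2Q$ and widths $a_1,b_1,\dots,a_m,b_m$. For some $a,b\ge Q/2$ with $a+b=2Q$,*
$$|a_i-a|,\ |b_i-b|\le\eta Q,\qquad a_j-a_i,\ b_j-b_i\ge cQ\quad\text{whenever } i\prec j.$$

*Proof. Step 1: a random circle.* Arrange $P$ independent letters on a circle, where $2Q\le P\le2.01Q$. Put $h=\alpha Q$ and $t=\alpha'Q$. By Proposition 1 and (3), we can choose small constants $\alpha$ and then $\alpha'$ so that the following hold with probability at least $0.99$:

- every arc of length $Q/100$ is an $h$-shield;
- every arc of length $h/50$ is a $t$-shield;
- every gap is at most $\log^2Q$.

The cuts fixed at height $h$ by arcs of length $Q/10$ then form a cyclic *pattern* of $\nu$ cuts, with $3\le\nu\le\nu_0$ for a constant $\nu_0$. They lie in marked cells at least $h/10$ apart. Any given $\nu$-tuple of cells therefore occurs with probability at most $(2/t)^\nu=O(Q^{-\nu})$.

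Consider all arcs between pattern cuts, together with the full circle. The difference between the lengths of two distinct arcs is a nonconstant affine function of the positions. Hence there is a constant $\delta>0$ such that, with probability at least $0.98$, the three properties hold and all these lengths differ by at least $\delta Q$. Call such a circle *generic*.

*Reduce* its pattern by repeatedly deleting the cut whose adjacent widths have the smallest sum, until two cuts remain. Every width is smaller than every such sum. This holds initially by (2) and genericity, and deletions preserve it. The last deletion leaves the largest of three widths untouched. So the two remaining cuts are between $P/3$ and $P/2$ apart.

*Step 2: varying the circumference.* Let $\mathsf A,\phi,\mathsf B,\psi$ be independent words of $Q$ letters. For $0\le e\le Q/200$, form the circle $\mathsf A\,\phi[e]\,\mathsf B\,\psi[e]$, where $[e]$ denotes the first $e$ letters.

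Call $e$ *good* if this circle is generic and its two remaining cuts lie one in $\mathsf A$ and one in $\mathsf B$, at least $Q/50$ from the ends of those words. Under a uniform rotation, the two cuts fall in different halves with probability at least $2/3-o(1)$. One of them falls in an excluded zone with probability at most $0.09+o(1)$. So $e$ is good with probability at least $\frac12$. For good $e$, the shields near the ends of $\mathsf A$ and $\mathsf B$ show that each remaining cut is fixed at height $h$ by its own word alone.

Choose $\delta'$ much smaller than $\min(\delta,\eta,\alpha)/\nu_0$. Sort patterns into classes by rounding their positions, measured from the start of $\mathsf A$, to multiples of $\delta'Q$. The number of classes is at most a constant $C_2$. Put $m'=m+2\nu_0$. Choose $4C_2m'$ integers $e\in[0,\delta'Q]$, spaced at least $\gamma Q$ apart for a constant $\gamma>0$.

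With probability at least $\frac13$, at least a quarter of these values are good. Then $m'$ good values have patterns in one class. These patterns reduce in the same order, so their remaining cuts differ by $O(\delta'Q)$. Distinct cuts fixed by $\mathsf A$ are at least $h/5$ apart, and the same holds for $\mathsf B$. The remaining cuts are therefore *the same two cuts* for all $m'$ values.

*Step 3: independent copies.* Let $F(\mathsf A,\phi,\mathsf B,\psi)$ record the good values, their classes, and their patterns rounded to multiples of $\gamma Q/20$. It takes boundedly many values. So some value $f$, with $m'$ good values in one class, has probability at least a constant $c_1>0$.

Take $n=m'+1$ independent copies of each word. Apply Jensen's inequality once for each of the four arguments. It shows that $F=f$ on all $n^4$ combinations with probability at least $c_1^{n^4}$.

List the $m'$ values as $e_1,\dots,e_{m'}$, with the middle $m$ ordered according to $\prec$. Form the word
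$$\mathsf A_1\phi_1[e_1]\mathsf B_1\psi_1[e_1]\ \cdots\ \mathsf A_{m'}\phi_{m'}[e_{m'}]\mathsf B_{m'}\psi_{m'}[e_{m'}]\ \mathsf A_{n}.$$
The $e_i$ are deterministic, so this word has the law of $\omega$ on an interval.

Suppose that $F=f$ on all combinations. As in Step 2, each $\mathsf A_i$ and each $\mathsf B_i$ contains one distinguished cut, common to all the combinations in which it appears. Its offset within the word agrees across $i$ to within $\gamma Q/20$. Successive distinguished cuts are therefore at distances $a+e_i$ and $b+e_i$, up to $\gamma Q/10$, where $a+b=2Q$ and $a,b\ge Q/2$.

By isolation, the height-$h$ cuts between two successive distinguished cuts are those of the corresponding circle. The word thus shows repetitions of one generic pattern, with each width perturbed by $O(\delta'Q)$.

*Step 4: the evolution.* Let $H_1<\dots<H_{\nu-2}$ be the successive minimal sums in the reduction of this pattern. Suppose that a stretch shows the pattern left after $j-1$ deletions. Its interior cuts that are not due for deletion cost more than $H_j+\delta Q/2$, so they are alive at that height. A cut due for deletion, lying between two of them, costs less and has been removed.

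At that height the next pattern is therefore present, after discarding at most one period at each end. This holds whatever lies outside the word. After $\nu-2$ steps, only the distinguished cuts remain in the middle $m$ periods. Take $C_1=2\nu_0+1$. $\square$

### A.4 Proof of Theorem 1

All gaps are $o(L)$ w.h.p., so Lemma 1 gives (a).

Uniform order statistics are the first $L$ Poisson points, rescaled by $1+o_P(1)$. For (b) and (c), it thus suffices to find events of $\omega$, with probability bounded below, that force the conclusions for every configuration agreeing with $\omega$ on $(0,L)$ and lying within $o(L)$ of it.

Consider the following three designs.

| $k_-$ | $k_+$ | range of $x$ | range of $x/(x+k_+)$ |
|---|---|---|---|
| 1 | 3 | $(1,3/2)$ | $(1/4,1/3)$ |
| 1 | 2 | $(1,3/2)$ | $(1/3,3/7)$ |
| 2 | 3 | $(2,3)$ | $(2/5,1/2)$ |

After a reflection if necessary, we can choose a design with $x/(x+k_+)\in I$. Put $U=L/(x+k_+)$. Fix a small $\xi>0$. Then choose $\eta$ and a power of two $n$, with $\eta$ and $C_1/n$ much smaller than $\xi$.

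Apply Proposition 2 at the right end of $(0,L)$, with $Q=\lfloor(1-\xi)U/(2n)\rfloor$ and $m=(k_-+k_+)n$. Index the periods from $-k_-n+1$ to $k_+n$, and use the ordering
$$1\prec2\prec\dots\prec k_+n\prec0\prec-1\prec\dots\prec-k_-n+1.$$
Number the cuts so that cut 0 immediately precedes $a_1$. Its position is $(x+O(\xi))U$.

At stage $r$, retain the cuts whose numbers are multiples of $2^r$, and divide their numbers by $2^r$. Put $n_r=2n/2^r$. We claim that, as long as $n_r\ge1$, there is a height at which the cuts
$$-k_-n_r+1,\ \dots,\ k_+n_r-1\tag{4}$$
are alive and consecutive. Proposition 2 gives this for $r=0$.

Suppose it holds with $n_r\ge2$, and let $\ell_i$ be the width between cuts $i-1$ and $i$. The ordering gives $\ell_i<\ell_{i+2}$ for $i\ge1$ and $\ell_i>\ell_{i+2}$ for $i\le0$, with margins much larger than the gaps. So the costs of the interior cuts of (4) decrease up to cut 1 and then increase. They all lie within a factor $1\pm2\eta$ of $2^{r+1}Q$, and each width is at least $2^{r+1}Q/5$.

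Put $H=(1+2\eta)2^{r+1}Q$. Suppose that an even interior cut is removed by height $H$, and let $i$ be the first. Let $i'=i-1$ if $i\ge2$, and $i'=i+1$ otherwise. Both neighbours of $i'$ are even interior cuts, so until then its cost is unchanged and is smaller than that of $i$. Thus $i'$ was removed earlier. This raised the cost of $i$ above $H$, a contradiction.

All even interior cuts therefore survive to height $H$. The odd cuts between them cost at most $H$ and have been removed. This proves the claim.

When $n_r=1$, the cuts $-k_-+1,\dots,k_+-1$ bound clusters of width $(1+O(\xi))U$. At the preceding stage, each of the two outermost cuts had a cluster of width about $U/2$ on its outer side. So both now cost at least $(3/2-O(\xi))U$.

The part to the right of cut $k_+-1$ has diameter $(1+O(\xi))U$, so it becomes one cluster before any of these cuts is removed. By the ordering, it is wider than $\ell_1$. If $k_-=1$, then $x<3/2$, and the part to the left of cut 0 also becomes one cluster first.

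In each design, cut 1 is now cheaper than its neighbours and is removed before them. If $k_+=2$, only cut 0 remains. If $k_+=3$, cut 0 now costs at least $(3-O(\xi))U$, so it survives until its left side is one cluster. It then costs at least $(x+2-O(\xi))U$, whereas cut 2 costs $(3+O(\xi))U$. Thus cut 0 is the last split, which proves (b).

For (c), use the second design. At stage $r\ge1$, put $u=2^rQ$. The last cut of (4) costs at least $(3/2-O(\eta))u$, and the part to its right has diameter $u+O(\xi U)$. If $u$ exceeds a large multiple of $\xi U$, that part is one cluster by height $u+O(\xi U)$.

These values of $u$ double until they reach about $U$. From height $(2+O(\xi))U$ onwards, the rightmost cluster has diameter at least $(2-O(\xi))U$. Since $L<4U$, its diameter is at least $t/2-O(\xi L)$ for all $t\le L$. $\square$

### A.5 Proof of Theorem 2

By orthogonality, the SCAD fit on $A$ thresholds the average of $X_i^\top Y_i/T$ over $i\in A$, coordinate by coordinate. It returns zero below $\lambda_A$ in absolute value, and it is the identity above a fixed multiple of $\lambda_A$.

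The inactive coordinates are independent of the active ones. Their averages are sub-Gaussian with variance proxy $\sigma^2/(|A|T)$. By Assumption 2 and a union bound, w.h.p. all individual fits equal $(z_i,0,\dots,0)^\top$, where
$$z_i=\mu_k+\sigma Z_i/\sqrt T\quad (i\in G_k)$$
and the $Z_i$ are i.i.d. standardized normal or uniform variables. The clustering therefore takes place on a line. W.h.p., group $k$ has extremes $\mu_k\pm R+o(R)$ and gaps $o(R)$, with or without rounding.

(a) If $\theta<2$, two groups interleave, so they cannot both be clusters.

Let $\theta>3$, and suppose that two groups are first joined while some group is incomplete. The height of this merge satisfies $t\le2R+o(R)$. Each of the two merging clusters is either a whole group or would be absorbed within its own group at height at least $t$. By Lemma 1, each has diameter at least $t/4-o(R)$. Hence
$$t\ge d-2R+t/2-o(R).$$
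This gives $d\le3R+o(R)$, a contradiction.

(b) In the rounded case, fix $\varepsilon>0$. There are $N^{o(1)}$ grid points within $(1-\varepsilon)R$ of $\mu_k$, and each has expected occupancy at least a positive power of $N$. So w.h.p. each group fills the grid except within $o(R)$ of its ends. Theorem 1 thus applies to each group in both cases, and the groups are independent.

Take the two closest groups, and choose $\varepsilon$ with $\theta+2\varepsilon<3$. By Theorem 1(b), with probability bounded below, their separate last splits leave facing pieces of diameter at most $(\frac12+\varepsilon)R$ each.

If recovery succeeded, the groups would evolve separately. Just before the first of the two was completed, at height $2R+o(R)$, the cut between them would cost at most $(\theta-1+2\varepsilon+o(1))R$. This is smaller, a contradiction.

Now let $K_0=2$. Apply Theorem 1(c) to the left group and its mirror image to the right group. On the resulting event, a premature merge of the groups at height $t$ would require $t\ge t+(\theta-2-4\varepsilon-o(1))R$. This is impossible for small $\varepsilon$. $\square$

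### A.6 Proof of Theorem 3

By Theorem 2(a), $\hat\Delta_{K_0}$ is the true partition w.h.p. Condition on the $Z_i$ and the priorities. Only boundedly many unions of clusters are refitted, so w.h.p. each refit equals $(\bar z_A,0,\dots,0)^\top$. Consequently,
$$\mathrm{RSS}=\mathrm{RSS}_0+T\sum_A\sum_{i\in A}(z_i-\bar z_A)^2,$$
where $\mathrm{RSS}_0=(1+o_P(1))\sigma^2NT$ does not depend on the partition.

Merging true groups multiplies the RSS by a factor bounded away from 1. So $\hat K\ge K_0$ w.h.p. whenever $w_N=o(NT)$.

Among refinements of the true partition, a decrease $\sigma^2\Gamma$ in the RSS lowers the first term of (1) by $(1+o_P(1))\Gamma/(NT)$. Each extra cluster raises the second term by $w_N/(NT)$. Since $\Gamma\le\sum_iZ_i^2=(1+o_P(1))N$, part (c) follows.

Put $r=\sqrt{2\log N}$. For a fixed interval $J\subset(-1,1)$, the number of members of a group with $Z_i/r\in J$ is
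$$N^{1-\inf_{y\in J}y^2+o_P(1)}.$$
A finite-grid argument makes this uniform over intervals whose lengths are bounded below. Rounding preserves the order of the $Z_i$ and moves them by $o(r)$.

By Lemma 1, every cluster of $\hat\Delta_K$, for $K_0\le K\le K_{\max}$, has diameter at least $cr$ on the $Z$-scale, where $c=4^{-K_{\max}}$. Let $A<B$ be adjacent clusters in one group, meeting at $ur$. By symmetry, suppose that $u\ge0$. Then $u\le1-c+o(1)$, and
$$|B|=N^{1-u^2+o_P(1)},\qquad |A|\ge N^{1-u^2-o_P(1)}.$$

For every small $\varepsilon>0$, a fraction at least $N^{-3\varepsilon}$ of $B$ exceeds the minimum of $B$ by $\varepsilon r$. Hence $N^{-o_P(1)}\le\bar Z_B-\bar Z_A\le3r$. Separating $A$ from $B$ therefore gains
$$\Gamma=\frac{|A||B|}{|A|+|B|}(\bar Z_B-\bar Z_A)^2=N^{1-u^2+o_P(1)}.\tag{5}$$

The step from $K_0$ to $K_0+1$ clusters is the last split of one group. Lemma 1 gives $|u|\le\frac12+o_P(1)$, so $\Gamma\ge N^{3/4-o_P(1)}$. This proves the first claim of (a).

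The same estimates show that all clusters of $\hat\Delta_{K_{\max}}$ have at least $N^{c/2}$ members, and that their means are at least $N^{-o_P(1)}\sigma/\sqrt T$ apart. Every proper coarsening thus raises the RSS by a positive power of $N$. This outweighs a penalty $N^{o(1)}$ and proves the second claim.

For (b), apply Theorem 1(b) to the independent groups. With probability bounded below, every group has its last split so near a quarter point that $1-u^2<v$, with a fixed margin. Then (5) gives $\hat K=K_0$. With probability bounded below, every last split is instead so near the centre that $1-u^2>v$, again with a fixed margin. Then $\hat K=K_0+1$. $\square$
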